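\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathsf{G}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Revealing Intent Through Dilemmas: Sharp Small-Noise Rates for
Strategic Inference with a Scalar Nonlinear Follower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a leader can infer the hidden dilation parameter of an optimally tracking follower with nonlinear dynamics. The costs are those of the Stackelberg game of Hu, Ralston, Yang and Zhou, played over $N$ restarted episodes of length $T$. The follower is scalar, with a smooth drift that is linear outside a bounded interval. The parameter lies in a compact interval of positive numbers, and the leader has a fixed probing budget per episode. We identify an explicit critical horizon $T^*\in(0,\infty]$. For small follower noise $\sigma_F$, leader noise $\sigma_L\le1$ and $N\ge|\log\sigma_F|^4$, the minimax mean squared error has order $\sigma_F^2/N$ if $T<T^*$, and order $\sigma_F^4(1+\sigma_L^2|\log\sigma_F|)/N$ if $T>T^*$. A leader whose probes ignore earlier responses is held to order $\sigma_F^2/N$ for every $T$. The faster rate is attained by leaving the follower almost indifferent between distinct routes, so that the parameter decides which one it takes. The central step is to prove that such dilemmas exist whenever $T>T^*$.
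\end{abstract}

\section{Introduction}
An observer who can influence another agent may act so that the agent's reaction exposes its goal. This idea connects experimental design for diffusions~\cite{hooker} with active inverse learning in games~\cite{ward}. It also raises a basic question: how much can be learned when the data come from an optimizer?

Hu, Ralston, Yang and Zhou~\cite{hryz} proposed a continuous-time model in which the question can be made precise. A follower tracks a multiple $Mx^L$ of the leader's trajectory, and the leader wants to know $M$. An episode has three steps:
\begin{itemize}[leftmargin=4em]
\item[Step 1:] \textbf{Probe.} The leader steers its own noisy state and produces a path $x^L$ on $[0,T]$.
\item[Step 2:] \textbf{Response.} The follower sees the whole path and tracks $Mx^L$ optimally.
\item[Step 3:] \textbf{Inference.} The leader records the follower's path and updates its estimate.
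\end{itemize}
Their follower is linear-quadratic (LQ). Its Fisher information does not depend on $M$, so the leader reuses one control in all $N$ episodes, and the error variance is proportional to $\sigma_F^2$. They leave two linked problems open \cite[Section~5]{hryz}: to treat more general dynamics, and to use earlier responses in designing later probes.

In this paper, we solve both problems at the level of minimax rates, for a scalar follower with small noise whose drift is nonlinear on a bounded region. Table~\ref{tab:rates} shows the answer. Beyond an explicit horizon $T^*$, an adaptive leader gains a factor of almost $\sigma_F^{-2}$ on the same budget. The LQ model has $T^*=\infty$, so the effect cannot be seen there.

\begin{table}[htbp]
\centering
\caption{Order of the minimax mean squared error, under the assumptions of Theorem~\ref{thm:main}.}
\label{tab:rates}
\smallskip
\begin{tabular}{l|cc}
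\toprule
Leader's probes & $T<T^*$ & $T>T^*$\\
\midrule
Nonadaptive & $\sigma_F^2/N$ & $\sigma_F^2/N$\\
Adaptive & $\sigma_F^2/N$ & $\sigma_F^4\,(1+\sigma_L^2|\log\sigma_F|)/N$\\
\bottomrule
\end{tabular}
\end{table}

The reason is that an optimizer makes choices. Noise blurs the follower's position by an amount of order $\sigma_F$. However, when two distant routes are almost equally good, a cost difference of order $\sigma_F^2$ already decides which one it takes. A leader that arranges such a tie at its current guess of $M$ learns from the route on which side of the guess $M$ lies.

\smallskip
\noindent\textbf{Related Literature.}
Hu and Yang~\cite{huyang} extend~\cite{hryz} to navigation in nonlinear currents. They use a local affine approximation and exclude the singular points at which optimal routes compete. In our model, ties between routes are the source of the faster rate. For a given diffusion with a smoothly parametrized drift, the regular theory gives a squared error of the order of the noise variance~\cite{kutoyants}. In finite decision problems, Amin, Jiang and Singh~\cite{amin} identify rewards by binary search over tasks posed to an exactly optimal agent, and optimal design for quantal responses is studied in~\cite{bergerault}.

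The closest statistical precedent is in thermometry. Mehboudi et al.~\cite{mehboudi} show that adaptively tuned two-level Gibbs states give a quadratic gain which nonadaptive designs cannot achieve. Our nonadaptive lower bound follows their idea of averaging the information over a prior. Their experimenter may choose any Hamiltonian. Our leader can only tilt a given control problem linearly, through its own noisy dynamics, and the main issue is whether two suitable levels exist at all.

Nonlinear tracking problems are known to have several optimal solutions for some data~\cite{pighin,christof}. The argument of~\cite{christof}, which varies a desired control as well as a desired state, rests on the convexity of Chebyshev sets~\cite{klee}. The first step of our existence proof uses the same principle. Nonuniqueness alone does not suffice here, because the tie must be stable and a change of $M$ must break it. The Gibbs form of optimally controlled diffusions and its symmetry breaking are classical~\cite{fleming,kappen}. So is noisy bisection~\cite{bz}; our allocation of samples to rounds is borrowed from phase estimation~\cite{higgins}.

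\smallskip
\noindent\textbf{Main Contributions.}
On the control side, we compute the horizon $T^*$ at which the follower's problem stops being convex. We prove that for every $T>T^*$ and every initial state, some smooth target produces a tie that dilation breaks (Theorem~\ref{thm:dilemma}). No genericity or nondegeneracy assumption is needed.

On the statistical side, we prove matching upper and lower bounds for all four entries of Table~\ref{tab:rates}, including the logarithm caused by the leader's noise (Theorem~\ref{thm:main}). We also bound what a leader can achieve with $K$ stages of adaptation.

\smallskip
\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the norm of $L^2=L^2(0,T)$ and $\KL$ for relative entropy, and we set
\[
\eps:=\sigma_F^2\in(0,1),\qquad \Gamma:=1+\sigma_L^2|\log\sigma_F|.
\]
The \emph{fixed data} are all model parameters other than $\sigma_F,\sigma_L,N,K$; they include $T$. Positive constants $c,C$ may change from line to line. They depend only on the fixed data, as does the meaning of ``small $\eps$''. We write $f\asymp g$ when $cg\le f\le Cg$.

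\smallskip
Section~\ref{sec:follower} analyzes the follower. Section~\ref{sec:leader} formulates the leader's problem and states the main theorem. Section~\ref{sec:algorithm} describes the probing algorithm, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{The Follower's Tracking Problem}\label{sec:follower}
In this section we describe the follower's response to a given target $y\in L^2$. In the game, $y=Mx^L$. The follower uses a randomized policy $\pi^F$ to steer
\begin{equation}\label{eq:fdyn}
\ud X^F_t=\Big(b(X^F_t)+B_F\int_\R u\,\pi^F_t(u)\ud u\Big)\ud t+\sigma_F\ud W^F_t,\qquad X_0^F=x_0^F,
\end{equation}
and minimizes
\begin{equation}\label{eq:fcost}
\E\int_0^T\Big(\frac{Q_F}{2}(X^F_t-y_t)^2+\int_\R\Big(\frac{R_F}{2}u^2+\lambda_F\log\pi_t^F(u)\Big)\pi^F_t(u)\ud u\Big)\ud t .
\end{equation}
Here $Q_F,R_F,\lambda_F>0$ and $B_F\neq0$. Throughout the paper,
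\begin{equation}\label{eq:drift}
b(\xi)=A_F\xi+\beta(\xi),\qquad A_F\in\R,\quad \beta\in C_c^\infty(\R).
\end{equation}
The model of~\cite{hryz} has $\beta=0$. For both agents we use the weak formulation and admit all nonanticipative controls of finite cost.

Put $q:=Q_FB_F^2/R_F$. Let $H:=\{h\in H^1(0,T):h_0=0\}$, with the inner product $\ip{\cdot}{\cdot}$ given by
\[
\|h\|_H^2:=\int_0^T\big((\dot h_t-A_Fh_t)^2+qh_t^2\big)\ud t .
\]
Let $\bar X$ minimize the same integral among paths starting at $x_0^F$. Let $\gamma_\eps$ be the centered Gaussian measure on $C[0,T]$ with Cameron--Martin norm $\|\cdot\|_H/\sqrt\eps$. For $y\in L^2$, define a statistic $S_y$ and an element $\G y\in H$ by
\[
S_y(X):=q\int_0^Ty_t(X_t-\bar X_t)\ud t,\qquad \ip{\G y}{h}=S_y(\bar X+h)\quad(h\in H).
\]
The operator $\G:L^2\to H$ is bounded and injective, and it maps $C_c^\infty(0,T)$ onto a dense subspace. Finally, with $U(\xi):=A_F\xi\beta(\xi)+\frac12\beta(\xi)^2$, set
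\[
\Phi(X):=\int_0^TU(X_t)\ud t-\int_0^{X_T}\beta(\xi)\ud\xi,\qquad
\Phi_\eps(X):=\Phi(X)+\frac\eps2\int_0^T\beta'(X_t)\ud t .
\]

\begin{proposition}\label{prop:gibbs}
Problem \eqref{eq:fdyn}--\eqref{eq:fcost} has an optimal policy, and all optimal policies give $X^F$ the same law $P_y$. With a normalizing constant $\Lambda(y)$,
\begin{equation}\label{eq:expfam}
P_y(\mathrm dX)=\exp\Big(\frac{S_y(X)-\Lambda(y)}{\eps}\Big)P_0(\mathrm dX).
\end{equation}
Under $P_y$ we have $X=\bar X+\G y+\eta$, where the law of $\eta$ is proportional to
\begin{equation}\label{eq:eta}
\exp\big(-\Phi_\eps(\bar X+\G y+\eta)/\eps\big)\,\gamma_\eps(\mathrm d\eta).
\end{equation}
\end{proposition}

As $\eps\to0$, the law $P_y$ concentrates on the paths $\bar X+h$ with $h\in\mc M(\G y)$, where
\[
\mc E(h):=\tfrac12\|h\|_H^2+\Phi(\bar X+h),\qquad
\mc M(e):=\operatorname*{arg\,min}_{h\in H}\{\mc E(h)-\ip eh\}.
\]
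These paths are the optimal routes of the noiseless follower. To decide when $\mc E$ is convex, put
\[
q_*:=q+\min_\R\big((b')^2+bb''\big),\qquad b_*:=\max_\R b',
\]
and define the \emph{critical horizon}
\begin{equation}\label{eq:Tstar}
T^*:=\begin{cases}
|q_*|^{-1/2}\operatorname{arccot}\big(b_*/\sqrt{|q_*|}\big), & q_*<0,\\
1/b_*, & q_*=0,\ b_*>0,\\
q_*^{-1/2}\operatorname{artanh}\big(\sqrt{q_*}/b_*\big), & q_*>0,\ b_*>\sqrt{q_*},\\
\infty, & \text{otherwise},
\end{cases}
\end{equation}
where $\operatorname{arccot}$ takes values in $(0,\pi)$.

\begin{proposition}\label{prop:convex}
If $T<T^*$, then $\mc E''(h)[\varphi,\varphi]\ge c\|\varphi\|_H^2$ for all $h,\varphi\in H$. If $T>T^*$, then $\mc E$ is not convex.
\end{proposition}

By~\eqref{eq:expfam}, dilating the target reweights paths according to $S_y$. A tie between routes can therefore reveal $M$ only if $S_y$ separates them.

\begin{definition}
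An element $e\in H$ is a \emph{dilemma} if the set $\{\ip eh:h\in\mc M(e)\}$ is not an interval. A single point counts as an interval.
\end{definition}

\begin{theorem}\label{thm:dilemma}
Assume~\eqref{eq:drift}. If $T<T^*$, there is no dilemma. If $T>T^*$, then for every $x_0^F$ there is a target $y^*\in C_c^\infty(0,T)$ such that $\G y^*$ is a dilemma.
\end{theorem}

These three results are proved in Appendix~\ref{app:follower}.

\begin{remark}[Examples]
If $\beta=0$, then $q_*=q+A_F^2$ and $b_*=A_F$, so $T^*=\infty$. If $q=1$ and $b(\xi)=\xi-\xi^3$ on $[-1,1]$, then $q_*\le-0.4$ and $b_*\ge1$, which gives $T^*<0.9$. Bistability is not required: a decreasing drift also has $T^*<\infty$ if $(b')^2+bb''<-q$ at some point.
\end{remark}

\section{The Leader's Inference and Optimization}\label{sec:leader}
We now take the leader's side. It knows the model, except that of $M$ it knows only
\[
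M\in\Theta:=[m_0,m_1],\qquad 0<m_0<m_1<\infty .
\]
The value of $\lambda_F$ is not needed. As in~\cite{hryz}, the follower is unaware of the inference and solves \eqref{eq:fdyn}--\eqref{eq:fcost} afresh in each episode.

\subsection{Fisher Information for $M$}
Write $\E_y$ and $\Var_y$ for moments under $P_y$. By~\eqref{eq:expfam}, the Fisher information in the response to a probe $x^L=x$ is
\begin{equation}\label{eq:FI}
I(M;x)=\eps^{-2}\,\Var_{Mx}(S_x)=\eps^{-1}\,\partial_M\E_{Mx}[S_x].
\end{equation}
The following estimates, proved in Appendix~\ref{app:leader}, hold for probes of any size.

\begin{proposition}\label{prop:moments}
For all $y,v\in L^2$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\big|\E_y[S_v]-\ip{\G y}{\G v}\big|\le C\|v\|$;
\item $c\,\eps\|\G v\|_H^2\le\Var_y(S_v)\le C\|v\|^2$;
\item $\Var_y(S_y)\le C(1+\eps\|y\|^2)$;
\item if $T<T^*$ and $\eps$ is small, then $\Var_y(S_v)\le C\eps\|v\|^2$.
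\end{enumerate}
\end{proposition}

Integrating~\eqref{eq:FI} and using (a) gives
\begin{equation}\label{eq:total}
\int_\Theta I(M;x)\ud M\le C(1+\|x\|^2)/\eps .
\end{equation}
A probe of bounded size can thus have information of order $\eps^{-2}$ only on a set of parameters of measure $O(\eps)$. This is why adaptation matters.

\subsection{The Leader's Primary Task}
The leader's dynamics and primary cost are those of~\cite{hryz}:
\begin{gather*}
\ud X^L_t=(A_LX^L_t+B_Lu^L_t)\ud t+\sigma_L\ud W^L_t,\qquad X_0^L=x_0^L,\\
J^L_{\mathrm P}(u^L)=\E\Big[\int_0^T\Big(\frac{Q_L}2(X^L_t-F(t))^2+\frac{R_L}2(u_t^L)^2\Big)\ud t+\frac{Q_{L,T}}2(X_T^L-F(T))^2\Big].
\end{gather*}
Here $W^L$ is independent of $W^F$, the reference $F$ is continuous, $Q_L,R_L,Q_{L,T}>0$, $B_L\ne0$ and $\sigma_L\in(0,1]$. We fix a probing budget $\kappa>0$, which may be arbitrarily small. A law of $X^L$ is \emph{affordable} if it is produced by a possibly randomized control with $J^L_{\mathrm P}\le\min J^L_{\mathrm P}+\kappa$.

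Let $\mu_0$ be the law of $X^L$ under the affine feedback that minimizes $J_{\mathrm P}^L$, and put $\theta_L:=R_L\sigma_L^2/B_L^2$. The next result is also proved in Appendix~\ref{app:leader}.

\begin{proposition}\label{prop:leader}
A law $\mu$ is affordable if and only if $\theta_L\KL(\mu\|\mu_0)\le\kappa$. In that case $\E_\mu\|x\|^2\le C$, and for small $\eps$,
\begin{equation}\label{eq:cap}
\E_\mu[I(M;x)]\le\frac{C}{\eps^2\,\Gamma}\qquad\text{for all }M\in\Theta .
\end{equation}
\end{proposition}

\subsection{Multi-Period Strategic Inference}
The game is played for $N$ episodes with independent noises. Both states restart from $x_0^L,x_0^F$ in each episode, whereas in~\cite{hryz} they carry over.

A \emph{strategy} chooses the control of episode $i$ from the history of the earlier episodes and a fresh random seed. For every history, the conditional law of the probe $x^{(i)}$ must be affordable. A strategy has \emph{$K$ stages} if the episodes are divided in advance into at most $K$ consecutive blocks, and no control uses follower paths from its own block. One-stage strategies are called \emph{nonadaptive}; reusing a single control is an example. Define
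\[
\mc R_N:=\inf_{\text{strategy},\ \widehat M}\ \sup_{M\in\Theta}\E\big[(\widehat M-M)^2\big],
\]
where $\widehat M$ is any estimator based on the full history. Let $\mc R_N^{(K)}$ be the same infimum over $K$-stage strategies.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:drift}. There is $\sigma_0>0$, depending only on the fixed data, such that the following holds for all $\sigma_F\in(0,\sigma_0]$, $\sigma_L\in(0,1]$ and $N\ge|\log\sigma_F|^4$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $T<T^*$, then $\mc R_N\asymp\sigma_F^2/N$.
\item If $T>T^*$, then
\[
\mc R_N\asymp\frac{\sigma_F^4\,\big(1+\sigma_L^2|\log\sigma_F|\big)}{N}.
\]
\item For any $T$, we have $\mc R_N^{(1)}\asymp\sigma_F^2/N$, and for all $K\ge1$,
\[
\mc R_N^{(K)}\ge\frac{c}{K^2}\Big(\frac{\sigma_F^2}{N}\Big)^{2-2^{1-K}}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. When $\sigma_L=\sigma_F$, the rate in (ii) is simply $\sigma_F^4/N$. When $N$ is a fixed power of $|\log\sigma_F|$, part (iii) shows that no bounded number of stages attains the rate in (ii).

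\section{The Probing Algorithm}\label{sec:algorithm}
In this section $T>T^*$, and we describe a strategy that attains the rate in Theorem~\ref{thm:main}(ii). The leader cannot follow a prescribed path exactly, so it needs a whole set of useful probes.

For $y\neq0$, the statistic $S_y$ has a positive density under $P_y$, and its quartiles depend continuously on $y$. Let $\tau_y$ be the midpoint of the lower and upper quartiles. Call $y$ \emph{$\delta$-split} if these quartiles are at least $2\delta$ apart. For a guess $m\in\Theta$, let
\[
\mc D_m:=\{x: mx\text{ is $\delta$-split}\}.
\]
A \emph{query at $m$} is an episode in which the leader's path has law $\mu_0(\cdot\mid\mc D_m)$. This law is produced by a nonanticipative feedback, at excess cost $\theta_L\log(1/\mu_0(\mc D_m))$. With $y=mx^L$, the query returns the \emph{vote}
\[
\zeta:=\mathbf 1\{S_y(X^F)>\tau_y\}-P_y(S_y>\tau_y).
\]

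\begin{proposition}\label{prop:query}
Let $T>T^*$. There are constants $\delta,C_0>0$ such that for small $\eps$, all $\sigma_L\in(0,1]$ and all $m\in\Theta$,
\begin{equation}\label{eq:querycost}
\theta_L\log\big(1/\mu_0(\mc D_m)\big)\le C_0\Gamma .
\end{equation}
Moreover, for all $x\in\mc D_m$ and $M\in\Theta$,
\begin{equation}\label{eq:vote}
\operatorname{sign}(M-m)\,\E_{Mx}[\zeta]\ge c\min\{1,|M-m|/\eps\}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:leader}. The algorithm maintains an interval, initially $\Theta$, over rounds $j=0,\dots,J-1$. In round $j$ the interval has length $\Delta_j:=(3/4)^j(m_1-m_0)$.
\begin{itemize}[leftmargin=4em]
\item[Step 1:] In each episode, with probability $\rho:=\min\{1,\kappa/C_0\}/\Gamma$, query the midpoint of the interval. Otherwise use $\mu_0$.
\item[Step 2:] End round $j$ after $n_j:=\lceil C_1(J-j)(1+\eps^2/\Delta_j^2)\rceil$ queries. Discard the lowest quarter of the interval if their votes have a positive sum, and the highest quarter otherwise.
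\item[Step 3:] After $J$ rounds, or when the episodes run out, report the midpoint. Use $\mu_0$ in any remaining episodes.
\end{itemize}
By~\eqref{eq:querycost}, this strategy respects the budget. The constant $C_1$ and the number of rounds $J$ are chosen in Appendix~\ref{app:main}.

\section{Conclusions and Future Work}\label{sec:conclusion}
For the scalar followers studied here, convexity of the tracking problem governs how fast intent can be inferred. Below the critical horizon, adaptation improves the LQ rate by at most a constant factor. Above it, the leader can always pose a dilemma, and bisection with dilemmas attains the minimax rate.

Several questions remain. The adaptive rate at $T=T^*$ is not determined here. The proof of Theorem~\ref{thm:dilemma} is not constructive, and it uses the ordering of scalar paths, so higher dimensions need another argument. Balancing a dilemma also requires accurate knowledge of the follower's model. It would be useful to know how much of the gain survives when other parameters must be learned along with $M$, or when the follower knows that it is being probed.

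\appendix

\section{Proofs of Propositions~\ref{prop:gibbs}, \ref{prop:convex} and Theorem~\ref{thm:dilemma}}\label{app:follower}
We use the following result of F\"ollmer; see~\cite{follmer,lehec}.
\begin{itemize}
\item[(F)] Let $\mathbb W$ be the law of a scalar diffusion with a fixed initial point, a drift that is Lipschitz in the state, and constant diffusion coefficient $\sigma$. If a nonanticipative term $\alpha$ is added to the drift, the new law $P$ satisfies $\sigma^2\KL(P\|\mathbb W)\le\frac12\E\int_0^T\alpha_t^2\ud t$. Every $P$ with $\KL(P\|\mathbb W)<\infty$ arises, with equality, from an $\alpha$ that is a nonanticipative function of the path.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
Among densities with mean $\bar u$, the inner integral in~\eqref{eq:fcost} is minimized by $\mc N(\bar u,\lambda_F/R_F)$. The minimum is $\frac12R_F\bar u^2$ plus a constant. Let $\mathbb W_b$ be the uncontrolled law. By (F), the least cost of producing a law $P$ is, up to a positive factor and an additive constant,
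\[
\eps\,\KL(P\|\mathbb W_b)+\tfrac q2\,\E_P\|X-y\|^2 .
\]
This equals $\eps\,\KL(P\|P_y)$ plus a constant, where $P_y\propto\exp(-\frac{q}{2\eps}\|X-y\|^2)\,\mathbb W_b$. So $P_y$ is the unique optimal law, and expanding the square gives~\eqref{eq:expfam}.

Let $\mathbb W_A$ be the uncontrolled law for $\beta=0$. Girsanov's theorem and It\^o's formula for $\int_0^{X_t}\beta$ give $\mathbb W_b\propto\exp(-\Phi_\eps/\eps)\,\mathbb W_A$. After normalization, $\exp(-\frac q{2\eps}\|X\|^2)\,\mathbb W_A$ is the translate of $\gamma_\eps$ by $\bar X$. By the Cameron--Martin formula, the factor $\exp(S_y/\eps)$ translates it further by $\G y$. This proves~\eqref{eq:eta}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
With $X=\bar X+h$,
\[
\mc E''(h)[\varphi,\varphi]=\int_0^T\Big(\dot\varphi^2+\big(q+((b')^2+bb'')(X)\big)\varphi^2\Big)\ud t-b'(X_T)\varphi_T^2 .
\]
The path $X$ can stay at a minimizer of $(b')^2+bb''$ except for an arbitrarily short time, and end at a maximizer of $b'$. Hence the infimum over $h$ is
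\[
\mc Q(\varphi):=\int_0^T(\dot\varphi^2+q_*\varphi^2)\ud t-b_*\varphi_T^2 .
\]
Let $\ddot\chi=q_*\chi$ with $\chi_0=0$ and $\dot\chi_0=1$. Until the first positive zero of $\chi$, the ratio $r=\dot\chi/\chi$ decreases strictly from $+\infty$ and satisfies $\dot r+r^2=q_*$. Formula~\eqref{eq:Tstar} gives the first time at which $r=b_*$. If $\chi>0$ on $(0,T]$, integration by parts yields
\[
\mc Q(\varphi)=\int_0^T(\dot\varphi-r\varphi)^2\ud t+(r_T-b_*)\varphi_T^2 .
\]

For $T<T^*$ this is positive for all $\varphi\ne0$. Since $\mc Q$ is a compact perturbation of $\|\cdot\|_H^2$, it is then coercive.

Let $T>T^*$. If $\chi>0$ on $(0,T]$, then $\mc Q(\chi)<0$. Otherwise $q_*\le-\pi^2/T^2$, and $\varphi_t=\sin\omega t$ with $\omega$ slightly below $\pi/T$ gives
\[
\mc Q(\varphi)=(\omega^2+q_*)\|\varphi\|^2+(\omega\cot\omega T-b_*)\varphi_T^2<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dilemma}]
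For $T<T^*$ every $\mc M(e)$ is a single point, by Proposition~\ref{prop:convex}. Let $T>T^*$.

The functional $h\mapsto\Phi(\bar X+h)$ is bounded, Lipschitz and weakly sequentially continuous on $H$. So $\mc M(e)$ is nonempty and lies within a fixed distance of $e$. We need three further properties.
\begin{itemize}
\item[(P1)] If $e_n\to e$ and $h_n\in\mc M(e_n)$, then a subsequence of $(h_n)$ converges weakly to a point of $\mc M(e)$. This follows from weak lower semicontinuity.
\item[(P2)] If $s<s'$, $h\in\mc M(se)$ and $h'\in\mc M(s'e)$, then $\ip eh\le\ip e{h'}$. This follows by adding the two optimality inequalities.
\end{itemize}
For the third, let $k\in H$ satisfy $\ip kh=h_T$ for all $h$. For a bounded Borel function $z$ on $[0,T]$ and $a\in\R$, set
\[
\mc F_{z,a}(\eta):=\tfrac12\|\eta\|_H^2+\Phi(z+\eta)-a\eta_T,\qquad\eta\in H .
\]
For $e\in H$, the path $\eta$ minimizes $\mc F_{\bar X+e,a}$ if and only if $e+\eta\in\mc M(e+ak)$. Every minimizer of $\mc F_{z,a}$ solves
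\[
\ddot\eta=(A_F^2+q)\eta+U'(z+\eta),\qquad \dot\eta_T=A_F\eta_T+\beta(z_T+\eta_T)+a .
\]
Uniqueness for this differential equation gives:
\begin{itemize}
\item[(P3)] Two minimizers of $\mc F_{z,a}$ coincide if they have the same endpoint $\eta_T$, or if they agree on an initial time interval.
\end{itemize}

\smallskip
\emph{Step 1: for some $e^0\in H$, the set $\{h_T:h\in\mc M(e^0)\}$ is not an interval.}
Suppose that this set is always an interval. We show that $\mc E$ is then convex, contradicting Proposition~\ref{prop:convex}. Define
\[
\psi_e(\xi):=\min\{\mc E(h)-\ip eh: h_T=\xi\}.
\]
Let $H_0:=\{v\in H:v_T=0\}=k^\perp$. Writing $h=\xi k/k_T+v$ with $v\in H_0$ shows that $\psi_e$ is a strictly convex quadratic plus a bounded Lipschitz function. The minimizers of $\psi_e(\xi)-a\xi$ are the endpoints of $\mc M(e+ak)$, so they form an interval for every $a$. Hence $\psi_e$ is convex. Indeed, on a maximal open interval where $\psi_e$ exceeds its convex envelope, the envelope is affine, and its slope $a$ would give a disconnected set of minimizers.

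The minimizer $h(e,\xi)$ defining $\psi_e(\xi)$ is unique: for $a\in\partial\psi_e(\xi)$ it belongs to $\mc M(e+ak)$, so (P3) applies. It is therefore weakly continuous in $e$. Consequently the continuous convex function $e\mapsto-\psi_e(\xi)$ has G\^ateaux gradient $h(e,\xi)$.

Fix $h\in H$ and put $\xi=h_T$. The function
\[
e\mapsto-\psi_e(\xi)-\ip eh=\max_{v\in H_0}\{\ip ev-\mc E(h+v)\}
\]
is coercive on $H_0$, as the choice $v=e$ shows. It attains its minimum over $H_0$ at some $e$. There $h(e,\xi)-h$ is orthogonal to $H_0$ and belongs to $H_0$, so $h(e,\xi)=h$. We have shown that
\[
\mc E(h)=\max_{e\in H}\{\psi_e(h_T)+\ip eh\}\qquad\text{for all }h\in H .
\]
The right side is convex in $h$, which is the desired contradiction.

\smallskip
\emph{Step 2: restoring the tie after a perturbation.}
Put $z^0:=\bar X+e^0$. Choose $\tau$ such that $\mc F_{z^0,0}$ has minimizers ending on both sides of $\tau$, but none ending at $\tau$. For $|a|\le1$, let
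\[
w_\pm(z,a):=\min\{\mc F_{z,a}(\eta):\pm(\eta_T-\tau)\ge0\}.
\]
Since $\Phi$ is bounded, all these constrained minimizers lie in one ball of $H$, whatever $z$ and $a$ are. The functions $w_\pm$ are Lipschitz in $a$, and Lipschitz in $z$ for the pseudometric
\[
d(z,z'):=\int_0^T\min\{1,|z_t-z_t'|\}\ud t+|z_T-z'_T| .
\]

There is $r\in(0,1)$ such that all the constrained minimizers satisfy $|\eta_T-\tau|\ge r$ whenever $d(z,z^0)\le r$ and $|a|\le r$. Otherwise, since $w_\pm(z^0,0)=\min\mc F_{z^0,0}$, a weak limit of such minimizers would minimize $\mc F_{z^0,0}$ and end at $\tau$. In this range, for $a<a'$,
\[
w_+(z,a')\le w_+(z,a)-(a'-a)(\tau+r),\qquad w_-(z,a')\ge w_-(z,a)-(a'-a)(\tau-r).
\]
Thus $w_--w_+$ increases in $a$ at rate at least $2r$, and it vanishes at $(z^0,0)$. For $z$ in some open $d$-ball $\mc O$ around $z^0$, it therefore has a unique zero $a(z)\in(-r,r)$, and $a(\cdot)$ is Lipschitz. The functional $\mc F_{z,a(z)}$ has minimizers ending on both sides of $\tau$, and none ending at $\tau$.

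\smallskip
\emph{Step 3: a scaling identity.}
In this step and the next, suppose that $H$ contains no dilemma. Fix $s_1>1$ such that $\bar X+se^0\in\mc O$ for all $s\in[1,s_1]$. We claim that
\begin{equation}\label{eq:scaling}
a(\bar X+s_1e)=s_1\,a(\bar X+e)
\end{equation}
for every bounded Borel $e$ with $\bar X+se\in\mc O$ for all $s\in[1,s_1]$.

We may assume $e\in H$. Indeed, $e$ can be approximated in $L^1$ by elements of $H$ with the same endpoint, $\mc O$ is open, and $a(\cdot)$ is continuous. Put
\[
\alpha(s):=a(\bar X+se),\qquad e(s):=se+\alpha(s)k,\qquad w(s):=\min_h\{\mc E(h)-\ip{e(s)}h\}.
\]
The functions $\alpha$ and $w$ are Lipschitz. Let both be differentiable at $s\in(1,s_1)$, and let $h\in\mc M(e(s))$. The nonnegative function $s'\mapsto\mc E(h)-\ip{e(s')}h-w(s')$ vanishes at $s$, so $\ip eh+\alpha'(s)h_T=-w'(s)$. Therefore
\[
\ip{e(s)}h=-sw'(s)+\big(\alpha(s)-s\alpha'(s)\big)h_T\qquad\text{for all }h\in\mc M(e(s)).
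\]
By Step 2, the endpoints $h_T$ do not form an interval. As $e(s)$ is not a dilemma, $\alpha(s)=s\alpha'(s)$. This holds for almost every $s$, so $\alpha(s)/s$ is constant, which is~\eqref{eq:scaling}.

\smallskip
\emph{Step 4: the scaling identity fails.}
The idea is to add a perturbation that acts at $s=1$ but not at $s=s_1$.

First, $U\not\equiv0$. Since $T^*<\infty$, we have $\beta\not\equiv0$. If $U\equiv0$, then $\beta(\xi)=-2A_F\xi$ on each component of $\{\beta\neq0\}$. This is impossible, because $\beta$ vanishes at both ends of the component.

Take $x_0^F+p$ close to a point of $\operatorname{supp}U$ farthest from $x_0^F$, in such a way that
\[
U'(x_0^F+p)\ne0,\qquad x_0^F+sp\notin\operatorname{supp}U\quad\text{for all }s\ge s_1 .
\]
Let $e^{\mathrm{on}}$ and $e^{\mathrm{off}}$ equal $e^0$ on $(t_0,T]$. On $[0,t_0]$, let them equal $p$ and $s_1p$, respectively. For small $t_0>0$, identity~\eqref{eq:scaling} applies to both. All minimizers from Step 2 lie in
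\[
\mc B:=\{\eta\in H:|\eta_t|\le C\sqrt{t_0}\text{ for }t\le t_0\},
\]
with $C$ independent of $t_0$. This set is closed under the pointwise minimum $\wedge$ and maximum $\vee$.

Let $t_0$ be small and $\eta\in\mc B$. Then $U(z_t+\eta_t)=0$ on $[0,t_0]$ when $z$ is any of $\bar X+s_1e^{\mathrm{on}}$, $\bar X+s_1e^{\mathrm{off}}$ and $\bar X+e^{\mathrm{off}}$. The first two thus have the same $w_\pm$, so $a(\bar X+s_1e^{\mathrm{on}})=a(\bar X+s_1e^{\mathrm{off}})$. By~\eqref{eq:scaling},
\[
a(\bar X+e^{\mathrm{on}})=a(\bar X+e^{\mathrm{off}})=:\bar a .
\]
Write $\mc F^{\mathrm{on}}:=\mc F_{\bar X+e^{\mathrm{on}},\bar a}$ and $\mc F^{\mathrm{off}}:=\mc F_{\bar X+e^{\mathrm{off}},\bar a}$. On $\mc B$,
\[
\mc F^{\mathrm{on}}=\mc F^{\mathrm{off}}+\Pi,\qquad \Pi(\eta):=\int_0^{t_0}U(\bar X_t+p+\eta_t)\ud t,
\]
and $U'$ has a constant nonzero sign on the range of arguments that occur in $\Pi$.

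Suppose this sign is positive. By Step 2 there are minimizers $\eta$ of $\mc F^{\mathrm{on}}$ and $\tilde\eta$ of $\mc F^{\mathrm{off}}$ with $\tilde\eta_T<\tau<\eta_T$. We use the standard lattice comparison. The functional $\mc F^{\mathrm{off}}$ is the integral of a function of $(t,\eta_t,\dot\eta_t)$ plus a function of $\eta_T$, so
\[
\mc F^{\mathrm{on}}(\eta\wedge\tilde\eta)+\mc F^{\mathrm{off}}(\eta\vee\tilde\eta)
=\mc F^{\mathrm{on}}(\eta)+\mc F^{\mathrm{off}}(\tilde\eta)+\Pi(\eta\wedge\tilde\eta)-\Pi(\eta).
\]
Here $\Pi(\eta\wedge\tilde\eta)\le\Pi(\eta)$, and optimality forces equality. Hence $\eta\le\tilde\eta$ on $[0,t_0]$, and $\eta\vee\tilde\eta$ minimizes $\mc F^{\mathrm{off}}$. This minimizer agrees with $\tilde\eta$ on $[0,t_0]$ but not at $T$, contradicting (P3). If the sign is negative, choose $\eta_T<\tau<\tilde\eta_T$ and exchange $\wedge$ and $\vee$. We conclude that some $e^*\in H$ is a dilemma.

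\smallskip
\emph{Step 5: a smooth target.}
Let $\tau^*$ lie in a gap of $\{\ip{e^*}h:h\in\mc M(e^*)\}$. By (P1), there is an open neighborhood $\mc U$ of $e^*$ such that $\ip{e''}h\ne\tau^*$ whenever $e',e''\in\mc U$ and $h\in\mc M(e')$. Choose $0<s_-<1<s_+$ with $se^*\in\mc U$ for $s\in[s_-,s_+]$.

Take $e=\G y$ close to $e^*$, with $y\in C_c^\infty(0,T)$. By (P1) and (P2), the function $\ip e\cdot-\tau^*$ is negative on $\mc M(s_-e)$, positive on $\mc M(s_+e)$, and never zero on $\mc M(se)$ for $s\in[s_-,s_+]$. Consider the set of $s$ for which it takes a negative value on $\mc M(se)$, and the set for which it takes a positive value. Both are nonempty, both are closed by (P1), and they cover $[s_-,s_+]$. They therefore share a point $s$, and $y^*=sy$ is the required target.
\end{proof}

\section{Proofs of Propositions~\ref{prop:moments}, \ref{prop:leader} and~\ref{prop:query}}\label{app:leader}
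We use Gaussian integration by parts~\cite{bogachev}. For a Gaussian measure and a Cameron--Martin vector $e$, one has $\E[\partial_ef]=\E[f\hat e]$. Here $\hat e$ is the associated centered Gaussian variable, whose standard deviation is the Cameron--Martin norm of $e$.

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
For $e\in H$, extend $\ip e\cdot$ to a measurable linear functional of $\eta$, and put $D_e:=\ip e\eta+\Phi_\eps'(X)e$. Integration by parts in~\eqref{eq:eta} gives $\E_y[fD_e]=\eps\,\E_y[\partial_ef]$. The first two derivatives of $\Phi_\eps$ along $H$ are bounded uniformly in $X$ and $\eps$. Taking $f=1$, $f=\ip e\eta$ and $f=D_e$, we obtain
\begin{equation}\label{eq:ibp}
\E_y[D_e]=0,\qquad \E_y[\ip e\eta D_e]=\eps\|e\|_H^2,\qquad \E_y[D_e^2]\le C\eps\|e\|_H^2 .
\end{equation}
In particular, $\E_y\ip e\eta^2\le C\|e\|_H^2$.

For $e=\G v$ we have $S_v=\ip{\G y}{\G v}+\ip e\eta$. This proves (a) and the upper bound in (b). The lower bound in (b) follows from~\eqref{eq:ibp} and the Cauchy--Schwarz inequality.

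For (c), first let $e$ represent evaluation at time $t$. This gives $\E_y[\eta_t^2]\le C$, uniformly in $t$ and $y$. Now let $e=\G y$. In
\[
\Phi_\eps'(X)e=\int_0^T\big(U'+\tfrac\eps2\beta''\big)(X_t)\,e_t\ud t-\beta(X_T)e_T,
\]
only times with $X_t\in\operatorname{supp}\beta$ contribute. At those times $|e_t|=|X_t-\bar X_t-\eta_t|\le C+|\eta_t|$. So $\E_y[(\Phi_\eps'(X)e)^2]\le C$, and (c) follows from~\eqref{eq:ibp}.

For (d), take an orthonormal basis of $H$ whose first vector is parallel to $\G v$. The partial sums $\eta^n$ of the expansion of $\eta$ converge uniformly, $\gamma_\eps$-almost surely~\cite{bogachev}. Replace $\eta$ by $\eta^n$ inside $\Phi_\eps$ in~\eqref{eq:eta}. For small $\eps$, Proposition~\ref{prop:convex} shows that $\eta^n$ then has a density $\exp(-f)$ on $\R^n$ with $\nabla^2f\ge c/\eps$. For such a density, the Brascamp--Lieb inequality~\cite{bl} bounds the variance of $\ip{\G v}{\eta^n}$ by $\eps\|\G v\|_H^2/c$. Since $\Phi_\eps$ is bounded and continuous, we may let $n\to\infty$.
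\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leader}]
Let $u^0$ be the optimal affine feedback. Completing the square gives
\[
J^L_{\mathrm P}(u^L)-\min J^L_{\mathrm P}=\frac{R_L}2\,\E\int_0^T\big(u^L_t-u^0(t,X^L_t)\big)^2\ud t .
\]
By (F), the least excess cost of producing $\mu$ is $\theta_L\KL(\mu\|\mu_0)$. The tracking term in $J^L_{\mathrm P}$ gives $\E_\mu\|x\|^2\le C$. Under $\mu_0$,
\begin{equation}\label{eq:mu0}
x=\bar x+\sigma_LZ,\qquad \ud Z_t=\ell(t)Z_t\ud t+\ud W^L_t,\quad Z_0=0,
\end{equation}
where $\bar x\in C^1$ and the continuous function $\ell$ do not depend on $\sigma_L$. The Cameron--Martin space of $Z$ is $H$, with an equivalent norm.

Fix $M\in\Theta$ and put $V(x):=\Var_{Mx}(S_x)$. We must show $\E_\mu V\le C/\Gamma$. By Proposition~\ref{prop:moments}(c) and $M\ge m_0$,
\begin{equation}\label{eq:V}
V(x)\le C(1+\eps\|x\|^2).
\end{equation}
This suffices if $\sigma_L^2|\log\eps|\le1$. Assume now that $\sigma_L^2|\log\eps|>1$, which implies $\sigma_L\ge\eps^{1/4}$. We show that informative probes are rare under $\mu_0$.

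The functions $\phi_j(t)=\sqrt{2/T}\sin((j-\frac12)\pi t/T)$, $j\ge1$, form an orthonormal basis of $L^2$. Their Cameron--Martin norms for $\mu_0$ are at most $Cj/\sigma_L$. Integrating by parts in time and using~\eqref{eq:mu0} shows that the coefficients $x_j=\int_0^T x\phi_j\ud t$ satisfy $\E_{\mu_0}[x_j^2]\le C/j^2$. Define
\[
f_j(x):=\E_{Mx}[S_{\phi_j}]-M\ip{\G x}{\G\phi_j}.
\]
Then $|f_j|\le C$ by Proposition~\ref{prop:moments}(a), and by~\eqref{eq:expfam},
\[
\partial_{\phi_j}f_j=\frac M\eps\Var_{Mx}(S_{\phi_j})-M\|\G\phi_j\|_H^2 .
\]
Gaussian integration by parts under $\mu_0$ gives $\E_{\mu_0}\Var_{Mx}(S_{\phi_j})\le C\eps j/\sigma_L$.

By the triangle inequality for standard deviations and Proposition~\ref{prop:moments}(b), for every $n$,
\[
\sqrt{V(x)}\le\|x\|\Big(\sum_{j\le n}\Var_{Mx}(S_{\phi_j})\Big)^{1/2}+C\Big(\sum_{j>n}x_j^2\Big)^{1/2}.
\]
With $n=\lceil\eps^{-1/4}\rceil$ we get
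\[
\E_{\mu_0}\sqrt V\le C\big(n\sqrt{\eps/\sigma_L}+n^{-1/2}\big)\le C\eps^{1/8}.
\]
So the event $E=\{V>\eps^{1/8}\}$ has $\mu_0(E)\le C\eps^{1/16}$. The data processing inequality gives, for small $\eps$,
\[
\mu(E)\le\frac{\KL(\mu\|\mu_0)+\log2}{\log(1/\mu_0(E))}\le\frac{C}{\sigma_L^2|\log\eps|}.
\]
Together with~\eqref{eq:V}, this yields $\E_\mu V\le\eps^{1/8}+C\mu(E)+C\eps\le C/\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:query}]
\emph{Step 1: locally uniform concentration.}
The measures $\gamma_\eps$ satisfy the large deviation principle on $C[0,T]$ with good rate function $\frac12\|\cdot\|_H^2$~\cite{ds}. The functional $\Phi$ is bounded and continuous, and $|\Phi_\eps-\Phi|\le C\eps$. Fix $y$, and a closed set $E$ of paths disjoint from $\bar X+\mc M(\G y)$. By Varadhan's lemma~\cite{ds} and~\eqref{eq:eta}, there is $c_E>0$ with $P_y(E)\le\exp(-c_E/\eps)$ as $\eps\to0$.

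For $\|v\|\le1$, the Cauchy--Schwarz inequality gives
\[
P_{y+v}(E)^2\le P_y(E)\exp\Big(\frac{\Lambda(y+2v)-2\Lambda(y+v)+\Lambda(y)}\eps\Big).
\]
The numerator equals $\int_0^1\big(\E_{y+(1+t)v}[S_v]-\E_{y+tv}[S_v]\big)\ud t$. By Proposition~\ref{prop:moments}(a), it is at most $C\|v\|$. Hence $P_{y'}(E)\to0$ uniformly for $y'$ in some $L^2$-ball around $y$.

\smallskip
\emph{Step 2: a family of split targets.}
Let $y^*$ be given by Theorem~\ref{thm:dilemma}, and put $S^*:=S_{y^*}$. The values of $S^*$ on $\bar X+\mc M(\G y^*)$ form a compact set, by (P1). Choose $\tau$ and $\delta>0$ such that these values avoid $[\tau-4\delta,\tau+4\delta]$ and lie on both sides of it.

Apply Step 1 at $y^*$ with $E=\{|S^*-\tau|\le4\delta\}$. Choose $\frac12\le s_-<1<s_+$ so that $s_\pm y^*$ lie inside the resulting ball. By (P2), Step 1 also applies at $s_-y^*$ with $E=\{S^*\ge\tau\}$, and at $s_+y^*$ with $E=\{S^*\le\tau\}$. Write $p(s,v):=P_{sy^*+v}(S^*>\tau)$. We obtain $r>0$ such that, for small $\eps$, all $\|v\|\le r$ and all $s\in[s_-,s_+]$,
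\[
P_{sy^*+v}(|S^*-\tau|\le4\delta)\le0.05,\qquad p(s_-,v)\le0.05,\qquad p(s_+,v)\ge0.95 .
\]
By Proposition~\ref{prop:moments}(b) and Chebyshev's inequality, we may shrink $r$ so that also
\[
P_y(|S_v-\E_y[S_v]|>\delta)\le0.05\qquad\text{for all }y\text{ and }\|v\|\le r.
\]

The same variance bound and~\eqref{eq:expfam} give $|\partial_sp|\le C/\eps$. So for each $\|v\|\le r$, the set of $s\in[s_-,s_+]$ with $0.4\le p(s,v)\le0.6$ has measure at least $c\eps$. Take such an $s$, and let $y=sy^*+v$. Since $S_y=sS^*+S_v$, each of the two events
\[
\pm\big(S_y-s\tau-\E_y[S_v]\big)\ge\delta
\]
has $P_y$-probability at least $0.3$. Thus $y$ is $\delta$-split.

\smallskip
\emph{Step 3: the cost of a query.}
Choose $g\in H$ with $m_1\|\bar x+g\|\le r/2$, and let $\mu_1$ be the translate of $\mu_0$ by $g$. Since $y^*\in H\setminus\{0\}$, we can write $Z=Z'+\nu y^*$ in~\eqref{eq:mu0}. Here $Z'$ is a centered Gaussian process, and $\nu$ is an independent nondegenerate centered Gaussian variable. Under $\mu_1$,
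\[
mx=sy^*+v,\qquad s=m\sigma_L\nu,\qquad v=m(\bar x+g+\sigma_LZ').
\]
Since $\sigma_L\le1$, the event $\{\|v\|\le r\}$ contains $\{m_1\|Z'\|\le r/2\}$, which has a fixed positive probability. The density of $s$ on $[s_-,s_+]$ is at least $c\exp(-C/\sigma_L^2)$. Step 2 therefore gives
\[
\mu_1(\mc D_m)\ge c\,\eps\exp(-C/\sigma_L^2).
\]
By the Cameron--Martin formula and the Cauchy--Schwarz inequality, $\mu_1(\mc D_m)^2\le\mu_0(\mc D_m)\exp(C/\sigma_L^2)$. Taking logarithms proves~\eqref{eq:querycost}.

\smallskip
\emph{Step 4: the vote.}
Let $y=mx$ be $\delta$-split, and put $p:=P_y(S_y>\tau_y)\in[\frac14,\frac34]$. The density of $P_{Mx}$ with respect to $P_y$ is proportional to $\exp(t(S_y-\tau_y))$, where $t=(M-m)/(m\eps)$. Let $t\ge0$. The $P_y$-integral of this function is at least $p+t\delta/4$ over $\{S_y>\tau_y\}$, and at most $1-p$ over the complement. Hence
\[
\E_{Mx}[\zeta]\ge\frac{p+t\delta/4}{1+t\delta/4}-p\ge c\min\{1,t\}.
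\]
The case $t\le0$ is symmetric. This proves~\eqref{eq:vote}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Lower bounds]
Let $M$ have a $C^1$ prior density $\varpi$ on $\Theta$ that vanishes at the endpoints and has $\mc J_0:=\int(\varpi')^2/\varpi<\infty$. Fix a strategy. Let $\varpi_n$ be the posterior density after $n$ episodes, and put $\mc J_n:=\E\int(\varpi_n')^2/\varpi_n$.

The leader's rules do not involve $M$. So $\partial_M\log\varpi_n$ is the sum of $\varpi'/\varpi$ and the scores of the first $n$ responses. Given $M$, these scores are martingale differences. Therefore
\begin{equation}\label{eq:J}
\mc J_n=\mc J_0+\sum_{i\le n}\E\big[I(M;x^{(i)})\big].
\end{equation}
The van Trees inequality~\cite{gill} states that $\E(\widehat M-M)^2\ge1/\mc J_N$ for every estimator.

If $T<T^*$, Propositions~\ref{prop:moments}(d) and~\ref{prop:leader} give $\mc J_N\le CN/\eps$. For any $T$, applying~\eqref{eq:cap} conditionally on $M$ and the past gives $\mc J_N\le CN/(\eps^2\Gamma)$. These are the lower bounds in (i) and (ii).

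Now let the strategy have $K$ stages, and let episode $i$ belong to a block that begins after episode $n$. Given the first $n$ episodes, $x^{(i)}$ is independent of $M$, and $\|x^{(i)}\|^2$ has mean at most $C$. Also,
\[
\max\varpi_n\le\int|\varpi_n'|\le\Big(\int(\varpi_n')^2/\varpi_n\Big)^{1/2}.
\]
Hence~\eqref{eq:total} gives $\E[I(M;x^{(i)})]\le C\sqrt{\mc J_n}/\eps$.

Put $Y:=CN/\eps$, enlarging $C$ so that $Y^2\ge\mc J_0$. Let $a_l$ be the value of $\mc J_n/Y^2$ at the end of block $l$. Then $a_0\le1$, and $a_l\le a_{l-1}+\sqrt{a_{l-1}}$ by~\eqref{eq:J}. Induction gives $a_l\le(l+1)^2a_0^{2^{-l}}$. Thus
\[
\mc J_N\le CK^2(N/\eps)^{2-2^{1-K}},
\]
which proves the lower bounds in (iii).
\end{proof}

\begin{proof}[Upper bounds in \textup{(i)} and \textup{(iii)}]
Choose $g\in H$ with $\bar x+g\neq0$, so small that the translate of $\mu_0$ by $g$ is affordable. The cost of this translation does not depend on $\sigma_L$. Use this law in every episode. By the symmetry of $Z$, each probe satisfies
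\[
\|\G x^{(i)}\|_H\ge\|\G(\bar x+g)\|_H>0
\]
with probability at least $\frac12$. By Hoeffding's inequality, at least $N/4$ probes do so, except on an event of probability at most $\exp(-N/8)\le C\eps/N$.

Condition on probes outside this event. The log-likelihood has the form $M\Sigma-\Psi(M)$ for a statistic $\Sigma$, and Proposition~\ref{prop:moments}(b) gives $\Psi''\ge\mc I:=cN/\eps$ on $\R$. The maximum likelihood estimator solves $\Psi'(\widehat M)=\Sigma$. For $t>0$, Chernoff's bound gives
\[
\mathbb P(\widehat M\ge M+t)\le\exp\big(\Psi(M+t)-\Psi(M)-t\Psi'(M+t)\big)\le\exp(-\mc It^2/2),
\]
and the lower tail obeys the same bound. The conditional mean squared error is thus at most $4/\mc I$. Projecting $\widehat M$ onto $\Theta$ also controls the exceptional event. Hence $\mc R_N\le\mc R_N^{(1)}\le C\eps/N$.
\end{proof}

\begin{proof}[Upper bound in \textup{(ii)}]
Consider the algorithm of Section~\ref{sec:algorithm}, first with an unlimited supply of episodes. Given the earlier rounds, the votes in round $j$ are independent, identically distributed and bounded by $1$ in absolute value. The parameter can be discarded in round $j$ only if it is at least $\Delta_j/4$ away from the midpoint $m$ and the sum of votes fails to have the sign of $M-m$. By~\eqref{eq:vote} and Hoeffding's inequality, this has probability at most
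\[
\exp\big(-c\,n_j\min\{1,\Delta_j^2/\eps^2\}\big)\le4^{-(J-j)},
\]
once $C_1$ is large enough. If $M$ is discarded in round $j$, the final error is at most $\Delta_j$. If it is never discarded, the error is at most $\Delta_J$. So the mean squared error is at most
\[
\Delta_J^2\sum_{l\ge0}(16/9)^l\,4^{-l}\le2\Delta_J^2 .
\]
The total number of queries is $\sum_jn_j\le C_2(J^2+\eps^2/\Delta_J^2)$ for a constant $C_2$.

Put $n:=\rho N/2$. The assumption on $N$ gives $n\ge c|\log\eps|^3$. Let $J$ be the largest integer with $C_2\eps^2/\Delta_J^2\le n/2$. Then, for small $\eps$,
\[
\Delta_J^2\le C\eps^2/n,\qquad 1\le J\le C(|\log\eps|+\log n),\qquad C_2J^2\le n/2 .
\]
So the algorithm needs at most $n$ queries. The number of query opportunities in $N$ episodes is binomial with mean $2n$. It falls below $n$ with probability at most $\exp(-n/4)\le\eps^2/n$, and on that event the error is at most $m_1-m_0$. Therefore
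\[
\mc R_N\le\frac{C\eps^2}{n}\le\frac{C\eps^2\,\Gamma}{N}.\qedhere
\]
\end{proof}

\end{document}
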